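# Separate Self Random Number Generation from Generic Correlated Sources: A Sharp Condition for the Second-Order Optimality of Source Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one source, Nomura showed that self random number generation with $f$-divergence $f(1-\varepsilon)$ costs the same rate as source coding with error probability $\varepsilon$. We show that this relation does not extend, at second order, to two correlated memoryless sources processed by separate deterministic maps. We consider nonincreasing $f$ with $f(t)/t\to0$, and finite-alphabet sources satisfying a regularity condition that holds for almost every joint distribution. If an explicit single-letter quantity $\Gamma$ is positive, the optimum divergence is $f(0)\varepsilon$, which ordinary source codes attain. If $\Gamma\le0$, this value can be improved whenever $f(0)<\infty$ and $f$ is not affine on $[0,1]$. For regular binary sources and strictly convex $f$, the value $f(1-\varepsilon)$ is never attained. For the reverse KL divergence and $\Gamma>0$, the redundancy grows from order $\sqrt n$ to $\sqrt{Vn\log n}$, where $V$ is the varentropy at the terminal. The main tool is a rigidity theorem for local maps that need only reproduce the source on an event of small constant probability.

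## I. Introduction

Random number generation asks for a deterministic map that turns one distribution into an approximation of another. In *self random number generation* (SRNG), the two distributions coincide and the map must have a small range.

Han [2, Sect. 2.6] showed that fixed-length source codes solve this problem under the variational distance. Kumagai and Hayashi [3] obtained second-order results under the fidelity. Nomura [1] treated a class of $f$-divergences. He proved that divergence $\Delta$ costs the same rate as source coding with error probability $\varepsilon$, where

$$\Delta=f(1-\varepsilon).\tag{1}$$

A source code guarantees only $\Delta\le f(0)\varepsilon$. To reach (1), Nomura spreads the unlikely sequences over the codebook in proportion to the source probabilities. He identifies this balancing as the essential step [1, Remark 3.1 and Sect. VI].

Since (1) is exact for one terminal, we ask how far it extends. Two terminals observe correlated memoryless sources, each applies its own map, and the pair of outputs should approximate the joint source. Let $\varepsilon$ be the limiting probability that at least one of two optimal source codes fails. Then $f(1-\varepsilon)$ is still a lower bound, and it is attained for independent sources.

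Correlation can remove the entire gain from balancing. For regular sources (Definition 2.2) and a single-letter quantity $\Gamma$, we prove the following at second order.

- If $\Gamma>0$, the optimum divergence is exactly $f(0)\varepsilon$ (Theorem 4.1).
- If $\Gamma\le0$, it is strictly smaller, provided that $f(0)<\infty$ and $f$ is not affine on $[0,1]$ (Theorem 4.2).
- For binary alphabets and strictly convex $f$, it always exceeds $f(1-\varepsilon)$ (Theorem 4.3).

When $\Gamma>0$, the first result says that no finite second-order rate suffices under the reverse KL divergence. We show that the correct redundancy is then $\sqrt{Vn\log n}$ (Theorem 5.2).

Second-order $f$-divergence formulas are known for resolvability and intrinsic randomness [4] and for privacy amplification [5]. Separate generation of independent uniform numbers is treated in [6]. Our outputs must remain correlated, so the problem is a form of non-interactive simulation [7], [8]. The closest structural result is due to Berg, Shayevitz, Kim and Wang [9]. They show that an accurate simulation between doubly symmetric binary sources with close parameters is nearly letterwise. In particular, exact deterministic self-simulations of these sources are signed permutations. Simulation under an additional security requirement is studied in [10].

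Those structural results concern small error. Our converse must control maps that are arbitrary on most inputs, because any constant amount of successfully balanced mass would lower the divergence. Theorem 3.1 supplies rigidity in that regime. Its local-to-global outline follows low-soundness direct product testing [11], [12]. Its last step is a variant of the Friedgut–Kalai–Naor theorem [13], [14].

Section II defines the problem, and Section III gives the fundamental lemmas. Section IV derives the second-order results, and Section V treats the reverse KL divergence. Section VI concludes. The rigidity theorem is proved in the Appendix.

## II. Preliminaries

Let $P$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ whose marginals $P_1,P_2$ are positive and nonuniform. Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ have joint law $P^n$. For $k=1,2$, put $\imath_k=-\log P_k^n$, and let $H_k$ and $V_k>0$ be the entropy and varentropy of $P_k$. Logarithms are natural.

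Throughout, $f$ is convex and nonincreasing on $(0,\infty)$, with $f(1)=0$ and $f(t)/t\to0$ as $t\to\infty$. These are conditions C1) and C3) of [1]. We allow $f(0):=\lim_{t\downarrow0}f(t)$ to be infinite.

**Definition 2.1.** An $(n,M_1,M_2)$ *separate generator* is a pair of deterministic maps $\phi:\mathcal X^n\to\mathcal X^n$ and $\psi:\mathcal Y^n\to\mathcal Y^n$ with ranges of size at most $M_1$ and $M_2$. Write $(\hat X,\hat Y)=(\phi(X),\psi(Y))$, with law $Q$. Let $\Delta_f(n,M_1,M_2)$ be the minimum over such generators of

$$D_f(P^n\|Q)=\sum_{z:Q(z)>0}Q(z)f\!\left(\frac{P^n(z)}{Q(z)}\right).\tag{2}$$

The second-order regime is

$$\log M_k=nH_k+\sqrt n\,L_k+o(\sqrt n),\qquad L_1,L_2\in\mathbb R.\tag{3}$$

Let $(N_1,N_2)$ be the Gaussian limit of $(\imath_1(X)-nH_1,\ \imath_2(Y)-nH_2)/\sqrt n$, and put

$$s=1-\varepsilon=\Pr\{N_1\le L_1,\ N_2\le L_2\}.\tag{4}$$

The sets $A_k=\{\imath_k\le\log M_k\}$ satisfy $|A_k|\le M_k$ and $P^n(A_1\times A_2)\to s$. Every set $B$ with $|B|\le M_k$ satisfies

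$$P_k^n(B\setminus A_k)\le e^{-n^{1/4}}+P_k^n\{0<\imath_k-\log M_k\le n^{1/4}\}=o(1).\tag{5}$$

Hence $P^n(\operatorname{supp}Q)\le s+o(1)$. Jensen's inequality now gives the first inequality in

$$f(s)\le\liminf\Delta_f\le\limsup\Delta_f\le f(0)(1-s).\tag{6}$$

For the last inequality, use the source codes that fix $A_k$ pointwise and send everything else to one member of $A_k$. Then $Q\ge P^n$ on $A_1\times A_2$, and $f(r)\le f(0)(1-r)$ for $r<1$.

**Remark 2.1.** Independent sources attain $f(s)$. Fix $A_1$ pointwise, and assign the other sequences greedily to $A'=\{\imath_1\le\log M_1-n^{1/4}\}$. Move on from $x\in A'$ once its mass reaches $P_1^n(x)/P_1^n(A')$. This is essentially the map of [1, Lemma 3.1]. The overshoot at $x$ is less than $1/M_1\le e^{-n^{1/4}}P_1^n(x)$. Doing the same at the second terminal gives $Q\le(1+o(1))P^n/s$.

By the singular value decomposition, there are orthonormal bases $1,u_1,u_2,\dots$ of $L^2(P_1)$ and $1,v_1,v_2,\dots$ of $L^2(P_2)$ with $\mathbb E_P[u_kv_l]=\rho_k\delta_{kl}$ and $\rho_1\ge\rho_2\ge\dots\ge0$. Missing singular values are taken to be zero. Write $\rho=\rho_1$, $u=u_1$, $v=v_1$ and $\mathcal U=u(\mathcal X)$. Functions of letters act on sequences coordinatewise.

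**Definition 2.2.** The source $P$, with nonuniform marginals, is *regular* if:

- R1) All entries of $P$ are positive, so that $\rho<1$.
- R2) $\rho>\rho_2$.
- R3) Both $u$ and $v$ are one-to-one, and $\theta\,\mathcal U\subseteq\mathcal U$ holds for no real $\theta\ne1$.

Every positive, dependent $2\times2$ distribution with nonuniform marginals is regular. So is almost every distribution on any alphabets of size at least two. Indeed, for fixed marginals R2) fails on a null set. Condition R3) can fail only if $u$ or $v$ lies in one of finitely many proper hyperplanes, which is also a null condition by rotation invariance. For regular $P$, the pair $(N_1,N_2)$ is nondegenerate, because $\rho<1$.

**Definition 2.3.** For $\lambda:\mathcal X\times\mathcal Y\to\mathbb R$, let $\Gamma(\lambda)$ be the smallest of the numbers

$$\mathbb E[\lambda(a,Y_1)-\lambda(a',Y_1)\mid X_1=a],\qquad \mathbb E[\lambda(X_1,b)-\lambda(X_1,b')\mid Y_1=b]\tag{7}$$

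over $a\ne a'$ and $b\ne b'$. Put $\Gamma=\Gamma(\log P)$.

For $\lambda=\log P$, the first number in (7) equals

$$D(P_{Y_1|X_1=a}\|P_{Y_1|X_1=a'})-\log\frac{P_1(a')}{P_1(a)}.\tag{8}$$

Thus $\Gamma>0$ means that changing a letter at one terminal always lowers the expected joint log-probability.

We use three standard facts. Expand a vector-valued function $g(X)$ in the product basis, and let $\operatorname{wt}_d(g)$ be the squared $L^2$ norm of its part with $d$ nonconstant factors [16, Ch. 8]. First, if $(X_j,Z_j)$ are i.i.d. pairs with maximal correlation $r$, then

$$\|\mathbb E[g(X)\mid Z]\|_2^2\le\sum_d r^{2d}\operatorname{wt}_d(g).\tag{9}$$

Equality holds when $Z$ reveals each letter with probability $r^2$ and erases it otherwise.

Second, let $g(X)$ and $h(Y)$ be centered. Write their orthogonal decompositions as $g=Su(X)+g^\perp$ and $h=\bar Sv(Y)+h^\perp$, with matrices $S,\bar S$. All remaining singular values of $P^n$ are at most $\rho'=\max\{\rho_2,\rho^2\}$. Therefore

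$$2\,\mathbb E\langle g,h\rangle\le\rho(\|g\|_2^2+\|h\|_2^2)-\rho\|S-\bar S\|_F^2-(\rho-\rho')(\|g^\perp\|_2^2+\|h^\perp\|_2^2),\tag{10}$$

where $\|\cdot\|_F$ is the Frobenius norm. Regularity gives $\rho'<\rho$.

Third, Ahlswede and Gács [15] proved that under R1) there is $p\in(1,2)$ such that $\|\mathbb E[g(X)\mid Y]\|_2\le\|g\|_p$ for all $n$ and all real $g$. By interpolation, with $\kappa=2/p-1>0$,

$$\mathbb E[g(X)h(Y)]\le\|g\|_1^{\kappa}\|g\|_2^{1-\kappa}\|h\|_2.\tag{11}$$

Maps and events depend on $n$, which may tend to infinity along a subsequence. The phrase "$W=o_P(b_n)$ on $G$" means that $1_GW/b_n\to0$ in probability.

## III. Fundamental Lemmas

From now on, $P$ is regular. The first lemma is a qualitative variant of [13], [14].

**Lemma 3.1.** Suppose that, along a sequence of finite real vectors $a$, the distance from $\sum_ja_ju(X_j)$ to $\mathcal U$ tends to zero in probability. Then $\min_j\|a-e_j\|\to0$, where the $e_j$ are the coordinate vectors.

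*Proof.* The fourth moment of the sum is $O(\|a\|^4)$. The Paley–Zygmund inequality therefore shows that $\|a\|$ is bounded.

Reorder so that $|a_1|$ is largest. Every subsequence has a further subsequence along which $a_1\to\theta$ and $\sum_{j\ge2}a_ju(X_j)$ converges in law, with its first two moments, to a centered variable $W$. Then $\theta\,\mathcal U+\operatorname{supp}W\subseteq\mathcal U$.

If $\theta\ne0$, counting points shows that $W$ is constant. If $\theta=0$, Lindeberg's theorem makes $W$ Gaussian, so it is again constant. Thus $W=0$, which gives $\sum_{j\ge2}a_j^2\to0$. Finally, R3) gives $\theta=1$. ∎

**Definition 3.1.** Sets $G\subseteq\mathcal X^n\times\mathcal Y^n$ are *faithful* for $(\phi,\psi)$ if, for some $K$ independent of $n$,

$$\Pr\{(X,Y)\in G,\ (\hat X,\hat Y)=z\}\le KP^n(z)\quad\text{for all }z.\tag{12}$$

Subsets of faithful sets are faithful. Any property that holds with $P^n$-probability $1-o(1)$ also holds for $(\hat X,\hat Y)$ on $G$, apart from an event of probability $o(1)$.

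Let $d$ be the Hamming distance, and write $X_\pi=(X_{\pi(1)},\dots,X_{\pi(n)})$.

**Theorem 3.1 (Rigidity).** Let $P$ be regular, and let $G$ be faithful with $\liminf\Pr G>0$. Then there are permutations $\pi$, numbers $\delta_n\to0$, and sets $G'\subseteq G$ with $\liminf\Pr G'>0$ such that

$$d(\hat X,X_\pi)+d(\hat Y,Y_\pi)\le\delta_nn\quad\text{on }G'.$$

The proof is in the Appendix. Passing to a subset is necessary, since each terminal could choose between two permutations according to its first letter.

An error of $o(n)$ letters is too coarse for second-order analysis. The next lemma reaches the scale $\sqrt n$. Put $\Lambda(x,y)=\sum_j\lambda(x_j,y_j)$.

**Lemma 3.2.** If $\Gamma(\lambda)>0$, there is $c_\lambda>0$ such that, on every faithful $G$,

$$\Lambda(X,Y)-\Lambda(\hat X,\hat Y)\ge c_\lambda\big(|\imath_1(\hat X)-\imath_1(X)|+|\imath_2(\hat Y)-\imath_2(Y)|\big)-o_P(\sqrt n).\tag{13}$$

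*Proof.* Put $b=-\log\min P$ and $c_\lambda=\Gamma(\lambda)/(2b)$. Suppose that (13) fails. After passing to a subsequence and shrinking $G$, we may assume that $\liminf\Pr G>0$ and that (13), without its error term, fails by at least $\eta\sqrt n$ throughout $G$. Here $\eta>0$ is fixed.

Apply Theorem 3.1. A common permutation of the outputs affects neither (12) nor (13), so we may take $\pi$ to be the identity. Write $\delta=\delta_n$.

Let $\mathcal S_0(x)$ be the set of positions changed by $\phi$ if there are at most $\delta n$ of them, and the empty set otherwise. Define $\mathcal T_0(y)$ from $\psi$ in the same way. Let $J$ consist of the positions that belong to $\mathcal S_0(X)$ with probability above $\sqrt\delta$, together with those that do so for $\mathcal T_0(Y)$. This set is deterministic, and $|J|\le2\sqrt\delta\,n=o(n)$.

By Chebyshev's inequality, the sum over $J$ of any fixed function of $(X_j,Y_j)$ is within $o_P(\sqrt n)$ of its mean. By faithfulness, the corresponding sum for the outputs is within $o_P(\sqrt n)$ of the same number on $G'$. Hence $J$ contributes $o_P(\sqrt n)$ to each difference in (13).

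Put $\mathcal S=\mathcal S_0\setminus J$, $\mathcal T=\mathcal T_0\setminus J$ and $N=|\mathcal S|+|\mathcal T|$. Apply (11) to

$$g_j=\frac{1\{j\in\mathcal S\}}{\sqrt{|\mathcal S|}},\qquad h_j=\frac{1\{j\in\mathcal T\}}{\sqrt{|\mathcal T|}},$$

with $0/0=0$. We have $\|g_j\|_1\le\delta^{1/4}\|g_j\|_2$, so

$$\mathbb E\frac{|\mathcal S\cap\mathcal T|}{\sqrt{|\mathcal S||\mathcal T|}}\le\delta^{\kappa/4}\sum_j\|g_j\|_2\|h_j\|_2\le\delta^{\kappa/4}.$$

Thus $|\mathcal S\cap\mathcal T|\le o_P(1)N$. Outside $J$, the terminals rarely change the same positions.

Given $X$, the sum $\sum_{j\in\mathcal S}[\lambda(X_j,Y_j)-\lambda(\hat X_j,Y_j)]$ has mean at least $\Gamma(\lambda)|\mathcal S|$ and variance $O(\delta n)$. The symmetric statement holds for $\mathcal T$, given $Y$. On $G'$, these two sums account for the left side of (13) outside $J$, up to $O(|\mathcal S\cap\mathcal T|)$. Therefore, on $G'$,

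$$\Lambda(X,Y)-\Lambda(\hat X,\hat Y)\ge\tfrac12\Gamma(\lambda)N-o_P(\sqrt n).$$

The two absolute values in (13) add up to at most $bN+o_P(\sqrt n)$. So (13) holds on $G'$, a contradiction. ∎

## IV. Optimum Second-Order Rates

### A. General formula

**Theorem 4.1.** Let $P$ be regular with $\Gamma>0$. Under (3),

$$\lim_{n\to\infty}\Delta_f(n,M_1,M_2)=f(0)\,\varepsilon,$$

including the case $f(0)=\infty$.

*Proof.* (Direct part.) This is (6).

(Converse part.) Fix any sequence of generators and any $K>1$. The sets

$$G=\{Q(\hat X,\hat Y)\le KP^n(\hat X,\hat Y)\}$$

are faithful. Since the maps are deterministic, on $G$ we have

$$P^n(X,Y)\le Q(\hat X,\hat Y)\le KP^n(\hat X,\hat Y).$$

For $\lambda=\log P$, the left side of (13) is thus at most $\log K$. Lemma 3.2 shows that both self-informations change by $o_P(\sqrt n)$ on $G$.

By (5) and faithfulness, the output lies in $A_1\times A_2$ on $G$, apart from probability $o(1)$. Consequently $\imath_1(X)\le\log M_1+o_P(\sqrt n)$ and $\imath_2(Y)\le\log M_2+o_P(\sqrt n)$ on $G$. It follows that

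$$\alpha:=\Pr G\le s+o(1).$$

Choose $\theta\ge0$ such that $f(r)\ge\theta(1-r)$ for all $r$. Since $P^n(\operatorname{supp}Q)\le s+o(1)$, the terms of (2) with $Q\le KP^n$ add up to at least $\theta(\alpha-s)-o(1)$. The other terms add up to at least $(1-\alpha)f(1/K)$. Hence

$$D_f\ge(1-s)f(1/K)+(s-\alpha)\big(f(1/K)-\theta\big)-o(1).$$

As $f(1/K)-\theta\ge-\theta/K$, we obtain $\liminf D_f\ge(1-s)f(1/K)-\theta/K$. Let $K\to\infty$. ∎

The condition $\Gamma>0$ cannot be weakened, even at the boundary.

**Theorem 4.2.** Let $P$ be regular with $\Gamma\le0$. Suppose that $f(0)<\infty$ and that $f$ is not affine on $[0,1]$. Under (3),

$$\limsup_{n\to\infty}\Delta_f(n,M_1,M_2)<f(0)\,\varepsilon.$$

*Proof.* The argument is symmetric in the terminals, so assume that (8) has a value $\gamma\le0$ for some $a\ne a'$. The two conditional laws in (8) differ, because $\mathbb E[v(Y_1)\mid X_1=a]=\rho u(a)$ and $u$ is one-to-one. Hence

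$$b:=P_1(a)\log\frac{P_1(a')}{P_1(a)}>0.$$

For each $x$, independently draw $x^\circ$ by changing each occurrence of $a$ to $a'$ with probability $n^{-1/2}$. Fix $x_0\in A_1$ and $y_0\in A_2$, and set

$$\phi(x)=\begin{cases}x,&x\in A_1,\\ x^\circ,&x\notin A_1,\ x^\circ\in A_1,\\ x_0,&\text{otherwise,}\end{cases}\qquad \psi(y)=\begin{cases}y,&y\in A_2,\\ y_0,&\text{otherwise.}\end{cases}$$

Put $T=\log[P^n(X,Y)/P^n(X^\circ,Y)]$, and consider the event

$$\mathcal E=\{X\notin A_1,\ X^\circ\in A_1\setminus\{x_0\},\ Y\in A_2\setminus\{y_0\},\ T\le0\}.$$

We have $\imath_1(X)-\imath_1(X^\circ)=b\sqrt n+o_P(\sqrt n)$. The first three conditions therefore have limiting probability $\Pr\{L_1<N_1\le L_1+b,\ N_2\le L_2\}>0$.

The variable $T$ is a sum of i.i.d. bounded terms, with total mean $\gamma P_1(a)\sqrt n$ and variance of order $\sqrt n$. If $\gamma<0$, then $\Pr\{T\le0\}\to1$. If $\gamma=0$, the multivariate Lindeberg theorem gives a nondegenerate centered Gaussian limit for $n^{-1/4}T$. This limit is independent of $(N_1,N_2)$, since the normalized covariances are $O(n^{-1/4})$. In both cases $\Pr\mathcal E\to2\alpha$ for some $\alpha>0$.

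On $\mathcal E$,

$$Q(\hat X,\hat Y)\le2P^n(X^\circ,Y)+\sum_{x\ne X}P^n(x,Y)1\{x^\circ=X^\circ\}.$$

Given $(X,Y,X^\circ)$, the last sum has mean at most $P_\circ^n(X^\circ,Y)$, where $P_\circ$ is the law of $(X_1^\circ,Y_1)$. By R1),

$$\mathbb E\frac{P_\circ^n(X^\circ,Y)}{P^n(X^\circ,Y)}=\big(1+\chi^2(P_\circ\|P)\big)^n=(1+O(1/n))^n=O(1).$$

Markov's inequality now gives a constant $K>1$ and, for each large $n$, a realization of $\phi$ such that

$$\Pr\{X\notin A_1,\ Q(\hat X,\hat Y)\le KP^n(\hat X,\hat Y)\}\ge\alpha.$$

On $A_1\times A_2$, the measure $Q-P^n$ is the image of the source mass outside $A_1\times A_2$. Its total mass is $\varepsilon+o(1)$. At least $\alpha$ of that mass lies where $r=P^n/Q\ge1/K$.

Now $D_f=\sum_{r<1}(Q-P^n)f(r)/(1-r)$, and $f(r)/(1-r)$ is nonincreasing by convexity. Hence

$$D_f\le f(0)\varepsilon-\alpha\left(f(0)-\frac{f(1/K)}{1-1/K}\right)+o(1).$$

The bracket is positive because $f$ is not affine on $[0,1]$. ∎

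### B. Particularization

Call $(L_1,L_2)$ *$\Delta$-achievable* if $\limsup\Delta_f\le\Delta$ for some sizes satisfying (3).

**Corollary 4.1.** Let $P$ be regular with $\Gamma>0$, and let $0<\Delta<f(0)$. Then $(L_1,L_2)$ is $\Delta$-achievable if and only if

$$\Pr\{N_1\le L_1,\ N_2\le L_2\}\ge1-\Delta/f(0).$$

The resulting upper limits on $\varepsilon$ compare with (1) as follows.

| Divergence | Relation (1) | Separate terminals, $\Gamma>0$ |
|---|---|---|
| Variational distance, $E_\gamma$ | $\Delta$ | $\Delta$ |
| Hellinger, $f(t)=1-\sqrt t$ | $2\Delta-\Delta^2$ | $\Delta$ |
| Reverse KL, $f(t)=-\log t$ | $1-e^{-\Delta}$ | no finite $(L_1,L_2)$ |

### C. Discussion

Both signs of $\Gamma$ occur on open sets. The regular sources

$$\begin{pmatrix}0.5&0.1\\0.1&0.3\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0.7&0.1\\0.1&0.1\end{pmatrix}$$

have $\Gamma=\frac14\log\frac{27}5>0$ and $\Gamma=-\frac12\log7<0$, respectively. The second source permits some balancing, but not enough to restore (1).

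**Theorem 4.3.** Let $P$ be regular on $\{0,1\}^2$, and let $f$ be strictly convex. Under (3),

$$\liminf_{n\to\infty}\Delta_f(n,M_1,M_2)>f(1-\varepsilon).$$

*Proof.* Otherwise, by (6), some generators have $D_f\to f(s)$ along a subsequence. Let $r=P^n(\hat X,\hat Y)/Q(\hat X,\hat Y)$, so that $\mathbb Er\le s+o(1)$. If $\theta\le0$ is a subgradient of $f$ at $s$, then

$$\mathbb E[f(r)-f(s)-\theta(r-s)]\le o(1).$$

Strict convexity gives $r\to s$ in probability. Thus $\{r\ge s/2\}$ is faithful and has probability $1-o(1)$. By (5), the output lies in $A_1\times A_2$ with probability $1-o(1)$. The likelihood ratio of $P^n(\cdot\mid A_1\times A_2)$ to $Q$ therefore tends to one in $Q$-probability. So the variational distance between these two laws vanishes.

Take $\lambda(a,b)=\operatorname{sgn}(\det P)(-1)^{a+b}/P(a,b)$. Its conditional mean given either letter is zero. Also,

$$\mathbb E[\lambda(1-a,Y_1)\mid X_1=a]=-\frac{|\det P|}{P_1(a)P(1-a,0)P(1-a,1)}<0,$$

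and symmetrically for the other terminal. Hence $\Gamma(\lambda)>0$.

The Gaussian limit of $\Lambda(X,Y)/\sqrt n$ is uncorrelated with $(N_1,N_2)$, and thus independent of it. Therefore $\Lambda(\hat X,\hat Y)/\sqrt n$ has the same limit law. Take a joint subsequential limit $(T,\hat T,N_1)$ of these two variables and the normalized self-information of $X$. Lemma 3.2 gives $T-\hat T\ge c_\lambda(N_1-L_1)^+$ almost surely. This contradicts $\mathbb ET=\mathbb E\hat T$. ∎

## V. Application to the Reverse KL Divergence

For $f(t)=-\log t$, we have $D_f(P^n\|Q)=D(Q\|P^n)$. In this case rigidity has a form with no dependence on the blocklength.

**Theorem 5.1.** Let $P$ be regular with $\Gamma>0$. There is $C=C(P)$ such that, for every $n$ and all deterministic maps $\phi,\psi$, some permutation $\pi$ satisfies

$$\mathbb E\big[d(\hat X,X_\pi)+d(\hat Y,Y_\pi)\big]\le C\,D(Q\|P^n).$$

*Proof.* Write $D=D(Q\|P^n)$, and let $Q_i$ be the law of $(\hat X_i,\hat Y_i)$. Call $i$ *good* if $D(Q_i\|P)\le\delta$, where $\delta=\delta(P)$ will be small. Since $D\ge\sum_iD(Q_i\|P)$, at most $D/\delta$ indices are not good.

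Suppose that $Q_i\to P$ along any sequence of blocklengths, maps and indices. Then $u(\hat X_i)$ and $v(\hat Y_i)$ have means tending to 0, variances tending to 1, and covariance tending to $\rho$. By (10), they are within $o(1)$ in $L^2$ of $\sum_ja_ju(X_j)$ and $\sum_ja_jv(Y_j)$, with a common vector $a$.

Lemma 3.1 and R3) therefore show that each good $i$ has an index $j=j(i)$ for which

$$\alpha_i=\Pr\{\hat X_i\ne X_j\},\qquad\beta_i=\Pr\{\hat Y_i\ne Y_j\}$$

tend to zero uniformly as $\delta\to0$. By (11), both letters differ with probability at most $\alpha_i^{\kappa/2}\sqrt{\alpha_i\beta_i}$. Conditioning on $X$ for the changes at the first terminal, and on $Y$ for those at the second, gives

$$\mathbb E[-\log P(\hat X_i,\hat Y_i)]-H(P)\ge\Gamma(\alpha_i+\beta_i)-O\big(\alpha_i^{\kappa/2}\sqrt{\alpha_i\beta_i}\big)\ge\tfrac12\Gamma(\alpha_i+\beta_i)$$

when $\delta$ is small. Because the maps are deterministic,

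$$D=\sum_i\big(\mathbb E[-\log P(\hat X_i,\hat Y_i)]-H(P)\big)+H(X,Y\mid\hat X,\hat Y).\tag{14}$$

Each index that is not good contributes at least $-H(P)$. Hence $\sum_{i\text{ good}}(\alpha_i+\beta_i)=O(D)$.

If two good indices share $j(i)$, their $\hat X$ letters agree with probability close to one. The law of those two letters then has divergence at least some $\delta'(P)>0$ from $P_1^2$. By superadditivity, there are at most $D/\delta'$ disjoint pairs of this kind. Discarding $O(D)$ indices thus makes $j(\cdot)$ one-to-one. Extend it to a permutation. Each discarded or non-good index adds at most 2 to the expected distance. ∎

**Theorem 5.2.** Let $P$ be regular with $\Gamma>0$, let $f(t)=-\log t$, and suppose that

$$\log M_k=nH_k+(\tau_k+o(1))\sqrt{V_k\,n\log n},\qquad k=1,2.$$

Then $\Delta_f\to0$ if $\min_k\tau_k>1$, and $\Delta_f\to\infty$ if $\min_k\tau_k<1$.

*Proof.* For fixed $\tau>0$, the moderate deviation principle [17, Theorem 3.7.1] gives

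$$P_k^n\big\{\imath_k>nH_k+(\tau+o(1))\sqrt{V_kn\log n}\big\}=n^{-\tau^2/2+o(1)}.\tag{15}$$

(Direct part.) Each terminal replaces letters of nonmaximal probability by a most probable letter, one at a time, until $\imath_k\le\log M_k$. This takes $O(1+\imath_k-\log M_k)$ changes when $\imath_k>\log M_k$, and none otherwise.

Every fixed $L^p$ norm of $\imath_k-nH_k$ is $O(\sqrt n)$. Hölder's inequality with large $p$ and (15) show that the expected total number of changes is $\bar d=O(n^{-\eta})$ for some $\eta>0$. Apply (14) and Fano's inequality at each position. With $h_2$ the binary entropy,

$$D\le O(\bar d)+n\,h_2(\bar d/n)\to0.$$

(Converse part.) By symmetry and monotonicity, assume $0<\tau_1<1$. Let $Q'$ be the law of $\hat X$. Then

$$\imath_1(\hat X)-\log M_1=\log\frac{Q'(\hat X)}{P_1^n(\hat X)}+\log\frac1{M_1Q'(\hat X)}.$$

Since $(\log y)^+\le y$, the positive parts of these terms have means at most $D+1$ and $1$. Theorem 5.1 gives $\mathbb E|\imath_1(X)-\imath_1(\hat X)|=O(D)$. Therefore

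$$O(D)+2\ge\mathbb E(\imath_1(X)-\log M_1)^+\ge\sqrt n\,\Pr\{\imath_1(X)>\log M_1+\sqrt n\}=n^{(1-\tau_1^2)/2+o(1)}.$$

The right side tends to infinity. ∎

## VI. Concluding Remarks

The improvement from $f(0)\varepsilon$ to $f(1-\varepsilon)$ in [1] comes from moving unlikely sequences into the codebook. For regular correlated sources, Theorems 4.1 and 4.2 determine exactly when separate terminals retain any of this gain at second order: they do so if and only if $\Gamma\le0$. This equivalence applies when $f(0)<\infty$ and $f$ is not affine on $[0,1]$.

We have not determined the exact optimum when $\Gamma\le0$. Our proofs also do not cover nonregular sources, such as the doubly symmetric sources of [9], or randomized maps.

## Appendix: Proof of Theorem 3.1

We represent each output by a unit vector. Steps 1–3 show that this vector is nearly linear in the input after conditioning on a small fraction of the letters. Steps 4 and 5 find one linear map for both terminals. Step 6 turns it into a permutation.

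We first record a concentration bound.

**Lemma A.1.** Let $\xi$ consist of independent, centered, uniformly bounded blocks of bounded dimension. Let $\|U\|_F=O(1)$. Suppose that $\nabla\Phi$ is $O(1)$-Lipschitz and $\|\nabla\Phi(0)\|=O(1)$. Then $\operatorname{Var}\Phi(U\xi)=O(\|U\|_{\rm op}^2)$.

*Proof.* Let $U_j$ be the columns belonging to block $j$. Resampling that block changes $\Phi(U\xi)$ by $O(\|U_j^{\mathsf T}\nabla\Phi(U\xi)\|+\|U_j\|_{\rm op}^2)$. The squares of these changes add up to

$$O\big(\|U\|_{\rm op}^2(\|\nabla\Phi(U\xi)\|^2+\|U\|_F^2)\big).$$

Since $\mathbb E\|\nabla\Phi(U\xi)\|^2=O(1)$, the Efron–Stein inequality gives the claim. ∎

### Step 1: A bound on predicting the output

Let $\Pr G\ge4c>0$. Define

$$A=\big\{x:\ \Pr(G\mid X=x)\ge c,\ \ \big|\|u(\phi(x))\|^2/n-1\big|\le n^{-1/3}\big\}.$$

Put $F(x)=u(\phi(x))/\|u(\phi(x))\|$ on $A$, and $F(x)=0$ elsewhere. A bar denotes the analogous object at the second terminal, with $v$ in place of $u$.

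By (12), $\Pr\{X\in A,\hat X=z\}\le(K/c)P_1^n(z)$. By faithfulness and Chebyshev's inequality, the set

$$G_0=G\cap(A\times\bar A)\cap\{\langle F(X),\bar F(Y)\rangle\ge\rho-n^{-1/4}\}$$

has probability at least $2c-o(1)$.

We claim that, for each fixed $k$,

$$\sum_{d<k}\operatorname{wt}_d(F^{\otimes k})=O(1/n).\tag{A.1}$$

Entries of $F^{\otimes k}$ with a repeated index have total squared norm $O(1/n)$. The other entries have the form $n^{-k/2}b(x)\chi_I(\phi(x))$, where $|I|=k$, $\chi_I(z)=\prod_{i\in I}u(z_i)$ and $0\le b\le2^k1_A$. The function $b$ is the same for all entries.

The $\chi_I$ are orthonormal under $P_1^n$. Hence

$$\Big\|b\sum_Ia_I\,\chi_I\circ\phi\Big\|_2^2\le4^k(K/c)\sum_Ia_I^2.$$

By duality, $\sum_I\langle b\,\chi_I\circ\phi,g\rangle^2\le4^kK/c$ whenever $\|g\|_2=1$. Sum this over the $O(n^{k-1})$ basis functions of degree less than $k$, and multiply by $k!\,n^{-k}$. This proves (A.1).

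Let $(X_j,Z_j)$ be i.i.d. pairs with maximal correlation $r$. For any unit vector $m(Z)$, (9) and (A.1) give

$$\mathbb E\langle F(X),m(Z)\rangle^k\le\|\mathbb E[F^{\otimes k}\mid Z]\|_2\le r^k+o(1).$$

Apply Markov's inequality with arbitrarily large even $k$. For every uniformly bounded function $m$, we obtain

$$|\langle F(X),m(Z)\rangle|\le r\|m(Z)\|+o_P(1).\tag{A.2}$$

### Step 2: The bound is attained under resampling

Fix an integer $\ell\ge1$ and put $t=\rho^{2\ell}$. Give the positions independent uniform labels in $[0,1]$. Let $Z^{t'}$ reveal the letters of $X$ whose labels are at most $t'$, without revealing the labels themselves.

Let $J$ be the set of positions revealed by $Z^t$. Obtain $X'$ by keeping $X$ on $J$ and resampling elsewhere. Put

$$\omega=(J,X'),\qquad W=\langle F(X),F(X')\rangle/t.$$

For every $g$, we have $\mathbb E\langle g(X),g(X')\rangle=\sum_dt^d\operatorname{wt}_d(g)$. Thus (A.1) gives $\mathbb EW^{2k}\le1+o(1)$ for fixed $k$. Choose even $k=k_n\to\infty$ so slowly that $kn^{-1/4}\to0$ and $\mathbb E[W^{2k}(1+W)^2]\le5$. Define

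$$E=\{W\ge1-k^{-1/2}\}.$$

Outside $E$, we have $W^k(1+W)\le\max\{1/k,2e^{-\sqrt k}\}=o(1)$.

For any sets $B\subseteq\mathcal X^n$, put $\alpha=\Pr\{G_0,X\in B\}$ and $g=1_BF^{\otimes k}$. Since $k$ is even, (9) gives

$$(1-o(1))\alpha\rho^k\le\mathbb E\langle g(X),\bar F(Y)^{\otimes k}\rangle\le\Big(\sum_d\rho^{2d}\operatorname{wt}_d(g)\Big)^{1/2}.$$

The weights add up to at most one. Jensen's inequality therefore yields

$$\mathbb E[1_B(X)1_B(X')W^k]=t^{-k}\sum_dt^d\operatorname{wt}_d(g)\ge\alpha^{2\ell}-o(1).$$

The same expectation with exponent $k+1$ is nonnegative, by the same weight formula. Add the two, and apply Cauchy–Schwarz on $E$:

$$\alpha^{2\ell}\le\sqrt{5\Pr\{E,X\in B\}}+o(1).$$

Take $\beta=(c/2)^{4\ell}/5$ and $B=\{x:\Pr(E\mid X=x)<\beta\}$. Then $\alpha\le c/2+o(1)$.

Repeat the construction at the second terminal with independent auxiliary randomness. The set

$$G_1=G_0\cap\{\Pr(E\mid X)\ge\beta,\ \Pr(\bar E\mid Y)\ge\beta\}$$

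has probability at least $c-o(1)$.

### Step 3: Conditional linearity

For fixed $t'\in[t,1]$, define

$$q_{t'}=\Pr(E\mid Z^{t'},\omega),\qquad\mu_{t'}=\mathbb E[F(X)1_E\mid Z^{t'},\omega].$$

We first prove

$$\|\mu_{t'}\|\ge\sqrt{t'}\,q_{t'}-o_P(1).\tag{A.3}$$

Given $Z^{t'}$, the sequence $X$ is independent of $\omega$. Thus $\mu_{t'}$ is the integral of $Fb$ under the law of $X$ given $Z^{t'}$, for some function $0\le b\le1$ depending on $\omega$.

Fix $\eta>0$. The matrix $\mathbb E[FF^{\mathsf T}\mid Z^{t'}]$ has trace at most one. Its eigenvectors with eigenvalue above $\eta^2$ span a space of dimension at most $\eta^{-2}$. By Cauchy–Schwarz, $\mu_{t'}$ lies within $\eta$ of this space. An $\eta$-net of its unit ball gives a bounded number of functions of $Z^{t'}$ alone, one of which lies within $2\eta$ of $\mu_{t'}$.

For centered $g$, the conditional mean $\mathbb E[g(X'_j)\mid Z_j^{t'}]$ equals $(t/t')g(X_j)$ when the letter is revealed, and zero otherwise. So $(X'_j,Z_j^{t'})$ has maximal correlation $t/\sqrt{t'}$. Apply (A.2) to $X'$ and each net point, and then let $\eta\to0$. We get

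$$\langle F(X'),\mu_{t'}\rangle\le(t/\sqrt{t'})\|\mu_{t'}\|+o_P(1).$$

The left side is at least $(t-o(1))q_{t'}$ by the definition of $E$. This proves (A.3).

Next, let $E'$ be any event determined by $(X,\omega)$. Put $q'=\Pr(E'\mid\omega)$ and $\mu'=\mathbb E[F(X)1_{E'}\mid\omega]$. The observation $\omega$ is memoryless, with maximal correlation $\sqrt t$. By (A.2),

$$\|\mu'\|^2=\mathbb E[\langle F(X),\mu'\rangle1_{E'}\mid\omega]\le\sqrt t\,\|\mu'\|q'+o_P(1),$$

and hence

$$\|\mu'\|\le\sqrt t\,q'+o_P(1).\tag{A.4}$$

Here and below, bounded $o_P(1)$ terms remain $o_P(1)$ under conditional expectation.

Write $q=q_t$. Let $m=m(\omega)$ have norm $\sqrt t$ and the direction of $\mu_t$, choosing any direction if $\mu_t=0$. Equations (A.3) and (A.4) give $\mu_t=qm+o_P(1)$. Therefore $\mathbb E[(t-\langle F(X),m\rangle)1_E]\to0$. Since (A.2) gives $\langle F(X),m\rangle\le t+o_P(1)$, it follows that

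$$\langle F(X),m\rangle=t+o_P(1)\quad\text{on }E.$$

Put $R=(F(X)-m)1_E$. Expanding squares and using (A.3) and (A.4), we obtain

$$\|R\|^2=(1-t)1_E+o_P(1),\tag{A.5}$$

$$\|\mathbb E[R\mid Z^{t'},\omega]\|^2=\|\mu_{t'}\|^2-tq_{t'}^2+o_P(1)\ge(t'-t)q_{t'}^2-o_P(1),\tag{A.6}$$

$$\|\mathbb E[R1_{E'}\mid\omega]\|^2=\|\mu'\|^2-tq'^2+o_P(1)=o_P(1)\quad\text{if }E'\subseteq E.\tag{A.7}$$

Let $y(\omega)$ be a top unit eigenvector of $\mathbb E[RR^{\mathsf T}\mid\omega]$. Applying (A.7) to the two events $\{\pm\langle R,y\rangle>0\}$ gives $\mathbb E[|\langle R,y\rangle|\mid\omega]=o_P(1)$. As $\|R\|\le2$,

$$\|\mathbb E[RR^{\mathsf T}\mid\omega]\|_{\rm op}=o_P(1).\tag{A.8}$$

Given $\omega$, regard $R$ as a function of the i.i.d. letters outside $J$, with degree weights $w_d$. By (A.7), $w_0=o_P(1)$. The observation $Z^{t'}$ reveals each of these letters with probability $r=(t'-t)/(1-t)$. Average (A.6) given $\omega$, using the equality case of (9) and $\mathbb E[q_{t'}^2\mid\omega]\ge q^2$:

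$$rw_1+4r^2\ge r(1-t)q^2-o_P(1).$$

Since $r>0$ is arbitrary,

$$w_1\ge(1-t)q^2-o_P(1).\tag{A.9}$$

Let $\mathbf e(X)$ list all the nonconstant basis values $u_l(X_j)$. Write the degree-one part of $R$ as $U^0\mathbf e(X)$, with zero columns at positions in $J$. Then $\|U^0\|_F^2=w_1$. By Bessel's inequality and (A.8), $\|U^0\|_{\rm op}=o_P(1)$.

For $\eta_n\to0$, let $\Omega$ be the set of $\omega$ satisfying

$$q\ge\eta_n,\qquad w_1\ge(1-t-\eta_n)q^2,\qquad\|U^0\|_{\rm op}\le\eta_n^2.$$

We have $\Pr\{E,q<\eta_n\}\le\eta_n$. If $\eta_n$ decreases slowly enough, (A.8) and (A.9) thus give $\Pr\{E,\omega\notin\Omega\}\to0$.

Put $U=\sqrt{(1-t)/w_1}\,U^0$ on $\Omega$, and $U=0$ elsewhere. Then $\|U\|_F\le1$, and $\|U\|_{\rm op}\to0$ uniformly. On $\Omega$, Lemma A.1 shows that $\|U\mathbf e(X)\|^2$ concentrates at $1-t$. With (A.5) and (A.9), this gives

$$\mathbb E[\|R-U\mathbf e(X)\|^21_E\mid\omega]=2(1-t)q-2\sqrt{(1-t)w_1}+o_P(1)\le o_P(1)$$

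on $\Omega$. Since $\|m\|=\sqrt t$, we conclude that

$$\|F(X)-U\mathbf e(X)\|\le\sqrt t+o_P(1)\quad\text{on }E.\tag{A.10}$$

### Step 4: The two terminals use nearly the same matrix

Obtain $(\tilde X,\tilde Y)$ by resampling the pairs $(X_j,Y_j)$ for $j\in J\cup\bar J$. It has law $P^n$ and is independent of $(\omega,\bar\omega)$.

Given $\omega$, the blocks of $\mathbf e(X)-\mathbf e(\tilde X)$ outside $J$ are independent and centered, with covariance $2tI$. Lemma A.1 gives $\|U(\mathbf e(X)-\mathbf e(\tilde X))\|^2\le2t+o_P(1)$. Combining this with (A.10) at both terminals,

$$\langle U\mathbf e(\tilde X),\bar U\bar{\mathbf e}(\tilde Y)\rangle\ge\rho-O(\sqrt t)-o_P(1)\quad\text{on }G_0\cap E\cap\bar E.$$

By Lemma A.1, the left side is within $o_P(1)$ of its mean given $(\omega,\bar\omega)$.

Let $S$ and $\bar S$ be the $n\times n$ submatrices of $U$ and $\bar U$ that multiply $u(\tilde X)$ and $v(\tilde Y)$. Apply (10) to that conditional mean. It shows that $S-\bar S$, and the remaining columns of $U$ and $\bar U$, have Frobenius norm $O(t^{1/4})$. Lemma A.1 then controls the contribution of the remaining columns.

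Thus, on $G_0\cap E\cap\bar E$ and apart from probability $o(1)$,

$$\|S-\bar S\|_F\le\sigma,\qquad\|F(X)-Su(\tilde X)\|\le\sigma,\qquad\|\bar F(Y)-\bar Sv(\tilde Y)\|\le\sigma.\tag{A.11}$$

Here $\sigma=Ct^{1/4}$, and $C$ depends only on $P$.

### Step 5: One deterministic matrix

Put $w=1_E/\Pr(E\mid X)$ when $\Pr(E\mid X)\ge\beta$, and $w=0$ otherwise. Define $\bar w$ in the same way. The conditional mean of $w\bar w$ given $(X,Y)$ is at most one, and equals one on $G_1$. Also $w\bar w\le\beta^{-2}$, so events of probability $o(1)$ stay negligible under this weight.

Let $A^*=\{x:\Pr(G_1\mid X=x)\ge c/2\}$. Then $\Pr\{G_1,X\in A^*\}\ge c/2-o(1)$. By (A.11), for large $n$,

$$\mathbb E\big[1_{A^*}(X)\,w\bar w\,e^{-\|S-\bar S\|_F^2/\sigma^2}\big]\ge c/6.\tag{A.12}$$

We use the standard factorization of the Gaussian kernel. For a standard Gaussian matrix $\xi$, put

$$\zeta_\xi(S)=\exp\big(\sqrt2\langle\xi,S\rangle/\sigma-2\|S\|_F^2/\sigma^2\big).$$

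Then $\mathbb E_\xi[\zeta_\xi(S)\zeta_\xi(S')]=e^{-\|S-S'\|_F^2/\sigma^2}$. Define

$$g_\xi(x)=1_{A^*}(x)\mathbb E[w\zeta_\xi(S)\mid X=x],\qquad h_\xi(y)=\mathbb E[\bar w\zeta_\xi(\bar S)\mid Y=y].$$

Both $\mathbb E_\xi\|g_\xi\|_2^2$ and $\mathbb E_\xi\|h_\xi\|_2^2$ are at most one. The left side of (A.12) equals $\mathbb E_\xi\mathbb E[g_\xi(X)h_\xi(Y)]$. By (11) and Hölder's inequality, it is at most $(\mathbb E_\xi\|g_\xi\|_1^2)^{\kappa/2}$.

Let $\nu$ be the subprobability law of $S$ under the weight $1_{A^*}w$. We have shown that

$$\iint e^{-\|S-S'\|_F^2/\sigma^2}\,d\nu(S)\,d\nu(S')=\mathbb E_\xi\|g_\xi\|_1^2\ge(c/6)^{2/\kappa}=:2c_1.$$

Hence some deterministic $S_0$ in the support of $\nu$ satisfies

$$\nu\{S:\|S-S_0\|_F^2\le\sigma^2\log(1/c_1)\}\ge c_1.$$

In particular, $\|S_0\|_F\le1$ and $\|S_0\|_{\rm op}\to0$.

On $A^*$, we have $\mathbb E[1_{G_1}\bar w\mid X,\omega]\ge c/2$. So the event that $S$ is this close to $S_0$ has mass at least $cc_1/2$ under the weight $1_{G_1}w\bar w$. Lemma A.1 also gives

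$$\|(S-S_0)u(\tilde X)\|^2=\|S-S_0\|_F^2+o_P(1),\qquad\|S_0(u(X)-u(\tilde X))\|^2\le4t+o_P(1),$$

and the analogous statements at the second terminal. Combine these with (A.11), and remove the weights by conditioning on $(X,Y)$:

$$\Pr\big\{G_0,\ \|F(X)-S_0u(X)\|+\|\bar F(Y)-S_0v(Y)\|\le C't^{1/4}\big\}\ge cc_1/2-o(1).$$

Neither $c_1$ nor $C'$ depends on $t$. We may therefore let $\ell\to\infty$ slowly with $n$. This gives matrices $S_0$ with $\|S_0\|_F\le1$ and $\|S_0\|_{\rm op}\to0$, and sets $G_2\subseteq G_0$ with $\liminf\Pr G_2>0$, such that

$$\|u(\hat X)/\sqrt n-S_0u(X)\|+\|v(\hat Y)/\sqrt n-S_0v(Y)\|=o(1)\quad\text{on }G_2.\tag{A.13}$$

### Step 6: The matrix is nearly a permutation

Let $a_i$ be row $i$ of $\sqrt nS_0$. Choose a smooth function $\chi$ that equals $\operatorname{dist}(\cdot,\mathcal U)^2$ near $\mathcal U$, is positive off $\mathcal U$, and is constant outside a compact set.

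The function $\Phi(y)=n^{-1}\sum_i\chi(\sqrt ny_i)$ satisfies the hypotheses of Lemma A.1. Thus $\Phi(S_0u(X))$ has vanishing variance. By (A.13), it is $o(1)$ on $G_2$, so its mean tends to zero.

There is consequently a set $I$ of $n-o(n)$ rows with $\max_{i\in I}\mathbb E\chi(\langle a_i,u(X)\rangle)\to0$. Lemma 3.1 supplies indices $\pi(i)$ with $\max_{i\in I}\|a_i-e_{\pi(i)}\|\to0$. Since $u$ and $v$ are one-to-one, (A.13) and Markov's inequality show that, on $G_2$,

$$(\hat X_i,\hat Y_i)=(X_{\pi(i)},Y_{\pi(i)})\quad\text{for all but }o_P(n)\text{ indices }i\in I.$$

Suppose that $|\pi(I)|\le|I|-\eta n$ along a subsequence, for some $\eta>0$. Then there are at least $\eta n/2$ fixed disjoint pairs of indices with equal images. On $G_2$, the two $\hat X$ letters agree in all but $o_P(n)$ of these pairs. Under $P_1^n$, the proportion of agreeing pairs tends to $\sum_aP_1(a)^2<1$. This contradicts faithfulness.

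Hence $|\pi(I)|=n-o(n)$, and changing or adding $o(n)$ values makes $\pi$ a permutation. Choose $\delta_n\to0$ slowly enough, and remove a set of probability $o(1)$ from $G_2$. The remaining set is the required $G'$. ∎
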